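\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pty}{\operatorname{par}}

\begin{document}

\title{How many order statistics determine a Gaussian distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $k(n)$ be the least $k$ such that the joint law of the $k$ smallest coordinates determines every nonsingular Gaussian distribution on $\R^n$, up to permutation. We prove that
$n/257<k(n)\le n-\lfloor n/(1+2\log_2 n)\rfloor$ for $n\ge2$.
The lower bound already holds for centered vectors with unit variances and arbitrarily small negative correlations. Observing both tails does not help. For an absolute constant $c>0$ and all large $n$, every neighbourhood of the identity contains at least $2^{cn}$ covariance matrices, distinct up to permutation, whose centered Gaussian vectors share the joint law of the $\lceil cn\rceil$ smallest and $\lceil cn\rceil$ largest coordinates, and the joint law of every pair of order statistics. The examples come from linear relations among plane triangles.
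\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_n)\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite, and let $X_{(1)}\le\dots\le X_{(n)}$ be its \emph{order statistics}. Two Gaussian vectors, or two covariance matrices, are \emph{equivalent} if a permutation of the coordinates turns one law, or matrix, into the other. Order statistics cannot separate equivalent vectors. On the other hand, the joint law of all $n$ of them determines the sum of the $n!$ permuted laws of $X$. This sum determines $X$ up to equivalence, because distinct Gaussian laws are linearly independent \cite{YS}.

We may therefore define $k(n)$ as the least $k$ for which the law of $(X_{(1)},\dots,X_{(k)})$ determines every nonsingular Gaussian vector in $\R^n$ up to equivalence. If the $X_i$ are the log-lifetimes of dependent, unlabelled components, then $k(n)$ is the number of failures that a life test has to wait for.

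The classical identification problem asks whether $k(n)=1$. It goes back to the econometric work of Anderson and Ghurye \cite{AG} and to the theory of competing risks \cite{BG}; see the survey \cite{M}. Uniqueness has been proved for a common correlation \cite{DaiM} and for several trivariate families \cite{BG,EM}, among them the one with negative correlations \cite{DM}. Restrepo, Marin and Solano \cite{RMS} proved it for centered trivariate vectors with $\Sigma^{-1}\one>0$, by recovering a triangle from its circular Radon transform. Recently Mulgund \cite[Proposition C.2]{Mu} showed that the maximum singles out $\mathcal N(0,\mathrm{Id})$ among all centered Gaussian laws on $\R^n$.

We determine the order of growth of $k(n)$. For every $n\ge2$,
\begin{equation}\label{eq:main}
\frac{n}{257}<k(n)\le n-\Big\lfloor\frac{n}{1+2\log_2n}\Big\rfloor .
\end{equation}
So a positive proportion of the coordinates has to be observed, although about $n/(2\log_2 n)$ of the largest ones can always be discarded (Theorem \ref{th:upper}).

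The lower bound is not caused by unequal variances or by strong dependence. It holds for centered vectors with unit variances whose correlations are all arbitrarily close to any admissible common value (Theorem \ref{th:unit}). In particular, the hypotheses of \cite{DM} and \cite{RMS} do not give uniqueness in high dimension, even if the minimum is replaced by the $\lfloor n/257\rfloor$ smallest coordinates. The theorems of \cite{DaiM} and \cite{Mu} also do not extend to any neighbourhood of the matrices they cover. If the variances are only required to be close to $1$, then in high dimension exponentially many inequivalent vectors can agree in both tails jointly and in every pair of order statistics (Theorem \ref{th:both}). They then also share the laws of the range and of $\max_i|X_i|$. We have not tried to optimize the constants. We do not know whether $k(n)\le(1-c)n$ for some $c>0$ and all large $n$, nor whether the joint laws of all triples of order statistics determine $X$ up to equivalence.

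Our starting point is the argument of \cite{RMS}. There the transform of a triangle is written as a sum of six basic terms, and uniqueness follows from the linear independence of these terms. The \emph{sums}, however, satisfy linear relations. A relation makes a determinant vanish, and so hides the parity of the order in which the triangles are attached to a larger Gaussian vector. A parity construction in the style of Cai, F\"urer and Immerman \cite{CFI} then makes linearly many determinants vanish at once. The upper bound is a counting argument in the spirit of M\"uller's theorem on edge reconstruction \cite{Mul}.

Section \ref{sec:pre} collects two tools. Section \ref{sec:lower} constructs the examples, and Section \ref{sec:upper} proves the upper bound. The geometric input, Lemma \ref{lem:geo}, is proved in Section \ref{sec:tri}.

\section{Preliminaries}\label{sec:pre}

\subsection{Order statistics and step functions}

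\begin{definition}
Let $d\in\{1,2\}$ and $\Delta\ge1$. Two random vectors $X,X'$ in $\R^n$ with densities \emph{agree to order $(d,\Delta)$} if the following holds. Whenever
\begin{equation}\label{eq:f}
f=f_0+z_1\one_{C_1}+\dots+z_q\one_{C_q},
\end{equation}
where $f_0$ is a step function with at most $d$ jumps and the $C_p$ are intervals, the polynomial $\E\prod_if(X_i)-\E\prod_if(X_i')$ in $z_1,\dots,z_q$ has no monomial of total degree less than $\Delta$.
\end{definition}

\begin{lemma}\label{lem:order}
Suppose that $X$ and $X'$ agree to order $(d,\Delta)$.
\begin{enumerate}
\item[(a)] If $d=1$, they give the same law to each $X_{(i)}$, and to $(X_{(1)},\dots,X_{(k)})$ for $k\le\min(\Delta,n)$.
\item[(b)] If $d=2$, they give the same law to each pair $(X_{(i)},X_{(j)})$. They also give the same joint law to the $k$ smallest and $k$ largest coordinates, provided $2k-2<\Delta$ and $2k\le n$.
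\end{enumerate}
\end{lemma}

\begin{proof}
Put $N(t)=\#\{i:X_i\le t\}$. Take $q=0$ and $f_0(x)=\xi^{\one[x\le s]}\eta^{\one[x\le t]}$, with $\eta=1$ if $d=1$. This gives the generating function of $N(s)$, respectively of $(N(s),N(t))$. Since $X_{(i)}\le t$ exactly when $N(t)\ge i$, the first assertions of (a) and (b) follow.

Now take disjoint half-open intervals $C_1<\dots<C_k=(s,s']$. For $\sigma\ge s$, let $P(\sigma)$ be the probability that each of $C_1,\dots,C_{k-1}$ contains exactly one coordinate and all other coordinates exceed $\sigma$. This is the coefficient of $z_1\cdots z_{k-1}$ when $f_0=\one_{(\sigma,\infty)}$, so it is the same for $X$ and $X'$. The probability that $X_{(p)}\in C_p$ for all $p\le k$ is $P(s)-P(s')$. Such boxes determine a measure on $\{x_1<\dots<x_k\}$, which proves (a).

For (b), add intervals $(t',t]=C_k'<\dots<C_1'$ to the right of $C_k$. Let $P(\sigma,\tau)$ be the probability that each $C_p$ and $C_p'$ with $p<k$ contains exactly one coordinate and all the others lie in $(\sigma,\tau]$. For $s\le\sigma<\tau\le t$ this is a coefficient of degree $2k-2$, with $f_0=\one_{(\sigma,\tau]}$. The probability of the box is $P(s,t)-P(s',t)-P(s,t')+P(s',t')$.
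\end{proof}

\subsection{Iterated Gaussian integrals}

Let $\Phi$ be the standard normal distribution function. For a word $w=h_1\cdots h_m$ whose letters are affine functions of $s\in\R$, define
\[
\mathcal I_\emptyset=1,\qquad
\mathcal I_{h_1\cdots h_m}(s)=\int_0^s\mathcal I_{h_2\cdots h_m}\,d(\Phi\circ h_1).
\]
This function vanishes if a letter is constant, and it changes sign when a letter does. The next lemma is a variant of the independence criterion for iterated integrals in \cite{DDMS}.

\begin{lemma}\label{lem:indep}
The functions $e^q\,\mathcal I_w$, where $q$ is a real polynomial with $q(0)=0$ and $w$ is a word in strictly increasing affine functions, are linearly independent over $\R(s)$.
\end{lemma}

\begin{proof}
Suppose that $\sum Q_{q,w}\,e^q\mathcal I_w=0$ is a nontrivial relation. Choose it with the largest word length $m$ as small as possible, and then with as few terms of length $m$ as possible. After a division we may assume that $Q_{0,w_0}=1$ for some $w_0$ of length $m$.

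We have $\mathcal I_{hw}'=\kappa_he^{q_h}\mathcal I_w$, where $\kappa_h\ne0$ and $q_h=(h(0)^2-h^2)/2$. Note that $q_h$ determines $h$. The derivative of our relation has fewer terms of length $m$, so all its coefficients vanish. Thus each nonzero coefficient of length $m$ satisfies $Q'+q'Q=0$, which forces $q=0$ and $Q$ constant. If $m=0$, the relation now reads $1=0$.

Otherwise write $w_0=hw_1$. The coefficient of $e^{q_h}\mathcal I_{w_1}$ in the derivative gives $Q'+q_h'Q=-\kappa_h$, where $Q=Q_{q_h,w_1}$. This equation has no rational solution. Indeed, a pole of $Q$ would give a pole of the left side, and a nonzero polynomial $Q$ would give a left side of positive degree.
\end{proof}

\section{Why do few order statistics fail to recover $\Sigma$?}\label{sec:lower}

\subsection{Reducing the problem to triangles}

Fix $-1/(n-1)<\rho<1$. Let $E_\rho$ be the positive definite $n\times n$ matrix with unit diagonal and all other entries equal to $\rho$. A \emph{triangle} is an ordered triple of points of $\R^2$. Let $T_0$ be an equilateral triangle with centre $0$ and circumradius $\lambda=\sqrt{2(1-\rho)/3}$, none of whose sides is horizontal. Let $U$ be a standard Gaussian vector in $\R^2$. The covariance matrix of $(\langle v,U\rangle)_{v\in T}$ is the Gram matrix of $T$.

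\begin{definition}
Triangles $T_1,\dots,T_R$ form a \emph{$d$-dependent family} if their Gram matrices are pairwise inequivalent and there are real numbers $c_1,\dots,c_R$, not all zero, such that
\begin{equation}\label{eq:dep}
\sum_{a=1}^Rc_a\,\E\prod_{v\in T_a}f(\langle v,U\rangle)=0
\end{equation}
for every step function $f$ with at most $d$ jumps.
\end{definition}

\begin{lemma}\label{lem:geo}
There is an absolute constant $R_0$ such that every neighbourhood of $T_0$ contains
\begin{enumerate}
\item[(a)] a $1$-dependent family of five triangles with all vertices at distance $\lambda$ from $0$;
\item[(b)] a $2$-dependent family of $R$ triangles, with $5\le R\le R_0$.
\end{enumerate}
\end{lemma}

We postpone the proof to Section \ref{sec:tri}.

\subsection{Attaching the triangles}

Take a $d$-dependent family $T_1,\dots,T_R$ from Lemma \ref{lem:geo}, and an $m\times r$ matrix $H$ over $\F$ with nonzero kernel. Let $\Delta$ be the least Hamming weight of a nonzero vector of $\ker H$, and put $N_j=\{i:H_{ij}=1\}$. Write $\pty\pi\in\F$ for the parity of a permutation $\pi$. We build a weighted graph with three kinds of vertices:
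\begin{itemize}
\item \emph{bits} $(i,e)$, for $i\le m$ and $e\in\F$;
\item \emph{sites} $(j,b)$, for $j\le r$ and $b\le R$;
\item \emph{links} $(j,\pi,y)$, for $j\le r$, $\pi\in S_R$ and $y\in\F^{N_j}$ with $\pty\pi=\sum_{i\in N_j}y_i$.
\end{itemize}
The two bits of row $i$ are joined with weight $\omega_i$. Any two links of column $j$ are joined with weight $\omega_j'$. The link $(j,\pi,y)$ is joined to the bit $(i,y_i)$ with weight $\omega_{ij}$ for each $i\in N_j$, and to the site $(j,\pi(b))$ with weight $\omega'_{jb}$ for each $b\le R$. The numbers $\omega_i,\omega_j',\omega_{ij},\omega_{jb}'$ are small, positive and all different. Other pairs have weight $0$.

Each site will carry three coordinates, and every other vertex will carry one. Assume that
\begin{equation}\label{eq:dim}
n\ge 2m+\sum_{j=1}^r\big(3R+R!\,2^{|N_j|-1}\big),
\end{equation}
and add isolated vertices until there are exactly $n$ coordinates.

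Let $Y$ be a centered Gaussian vector indexed by the vertices. Its variance is $(1+2\rho)/3$ at the sites and $1$ elsewhere. The covariance at two distinct vertices is $\rho$ plus the weight of the pair. With zero weights, this is the covariance obtained from $\mathcal N(0,E_\rho)$ by replacing disjoint triples of coordinates by their averages. It is therefore positive definite for small weights.

Let $U_{j,a}$ be independent copies of $U$, independent of $Y$. For $g=(g_1,\dots,g_r)\in S_R^r$, define $X^g\in\R^n$ as follows. Keep $Y_v$ if $v$ is not a site, and replace the coordinate at the site $(j,g_j(a))$ by the \emph{cluster of type $a$},
\[
\big(Y_{(j,g_j(a))}+\langle v,U_{j,a}\rangle\big)_{v\in T_a}.
\]
Let $\Sigma^g$ be the covariance matrix of $X^g$. If all the triangles were $T_0$ and all the weights zero, it would be $E_\rho$. So we can make every $\Sigma^g$ positive definite and as close to $E_\rho$ as we wish. For the family in Lemma \ref{lem:geo}(a), its diagonal entries are $(1+2\rho)/3+\lambda^2=1$ on the clusters, and $1$ elsewhere. Finally, we choose the weights so that no covariance inside a cluster equals $\rho$ plus a positive weight.

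Write $\pty g=(\pty g_j)_j\in\F^r$.

\begin{lemma}\label{lem:classes}
The vectors $X^g$ and $X^{g'}$ are equivalent if and only if $\pty g+\pty g'=H^tu$ for some $u\in\F^m$. Hence there are exactly $|\ker H|$ equivalence classes.
\end{lemma}

\begin{proof}
Given $u$, put $\gamma_j=g_j'g_j^{-1}$. The map
\[
(i,e)\mapsto(i,e+u_i),\qquad (j,b)\mapsto(j,\gamma_j(b)),\qquad (j,\pi,y)\mapsto(j,\gamma_j\pi,y+u|_{N_j})
\]
is an automorphism of the weighted graph. It preserves the law of $Y$ and carries $X^g$ to $X^{g'}$ in law.

Conversely, let a permutation of the coordinates carry $\Sigma^g$ to $\Sigma^{g'}$. The entries $\rho+\omega_i$ show that it preserves each pair of bits, so it acts on them by $(i,e)\mapsto(i,e+u_i)$ for some $u$. The entries $\rho+\omega_j'$ show that it sends the link $(j,\mathrm{id},0)$ to a link $(j,\gamma_j,y)$. The entries $\rho+\omega_{ij}$ give $y=u|_{N_j}$, and so $\pty\gamma_j=(H^tu)_j$.

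The coordinates having covariance $\rho+\omega_{jb}'$ with a link $(j,\pi,y)$ are exactly those of the cluster at $(j,\pi(b))$. Therefore the cluster at $(j,b)$ is sent to the cluster at $(j,\gamma_j(b))$. Clusters of different types have inequivalent covariance matrices, so $g_j'=\gamma_jg_j$. The classes thus correspond to the cosets of the row space of $H$.
\end{proof}

\begin{lemma}\label{lem:det}
Any two of the vectors $X^g$ agree to order $(d,\Delta)$.
\end{lemma}

\begin{proof}
Let $f$ be as in \eqref{eq:f}, and put $\Psi_g=\E\prod_if(X_i^g)$. Define random $R\times R$ matrices $M_1,\dots,M_r$ by
\[
M_j(a,b)=\E\Big[\prod_{v\in T_a}f\big(Y_{(j,b)}+\langle v,U\rangle\big)\Bigm|Y\Big],
\]
with $U$ independent of $Y$. Let $Z$ be the product of $f(Y_v)$ over the vertices that are not sites. Conditioning on $Y$ gives $\Psi_g=\E\big[Z\prod_j\prod_aM_j(a,g_j(a))\big]$. Hence, for $w\in\F^r$,
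\begin{equation}\label{eq:fourier}
\sum_g(-1)^{w\cdot\pty g}\,\Psi_g=\E\Big[Z\prod_{j:\,w_j=1}\det M_j\prod_{j:\,w_j=0}\operatorname{per}M_j\Big],
\end{equation}
where $\operatorname{per}$ is the permanent.

At $z=0$, apply \eqref{eq:dep} to the translates of $f_0$. This gives $\sum_ac_aM_j(a,b)=0$ for every $b$. So the polynomial $\det M_j$ has no constant term, and every monomial of \eqref{eq:fourier} has degree at least the Hamming weight of $w$.

By Lemma \ref{lem:classes}, $\Psi_g$ is a function of $\pty g$ that is invariant under the row space of $H$. Up to a constant factor, \eqref{eq:fourier} is its Fourier transform, which therefore vanishes outside $\ker H$. By Fourier inversion, $\Psi_g-\Psi_{g'}$ is a linear combination of the sums \eqref{eq:fourier} with $w\in\ker H\setminus\{0\}$. Each such $w$ has weight at least $\Delta$.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{th:unit}
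Let $k\ge1$ and $n\ge257k$, or let $k=1$ and $n\ge75$. Let $-1/(n-1)<\rho<1$ and $\varepsilon>0$. There are inequivalent nonsingular centered Gaussian vectors $X,X'$ in $\R^n$, with unit variances and all correlations within $\varepsilon$ of $\rho$, such that
\[
(X_{(1)},\dots,X_{(k)})\overset{\mathcal D}{=}(X'_{(1)},\dots,X'_{(k)})
\qquad\text{and}\qquad X_{(i)}\overset{\mathcal D}{=}X'_{(i)}\ \text{ for every }i\le n.
\]
\end{theorem}

\begin{proof}
Use the family in Lemma \ref{lem:geo}(a). Let $H$ be the $(k-1)\times k$ matrix of the equations $w_i+w_{i+1}=0$. Then $|\ker H|=2$, $\Delta=k$ and $|N_j|\le2$. The right side of \eqref{eq:dim} is at most $(2+15+240)k$. For $k=1$ it is $15+60$. Now apply Lemmas \ref{lem:classes}, \ref{lem:det} and \ref{lem:order}(a).
\end{proof}

Taking $k=\lfloor n/257\rfloor$ gives the lower bound in \eqref{eq:main}, which is trivial for $n<257$. Since $E_\rho^{-1}\one>0$, both examples satisfy $\Sigma^{-1}\one>0$ when $\varepsilon$ is small. If $\rho<0$ and $\varepsilon<|\rho|$, all their correlations are negative.

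\begin{theorem}\label{th:both}
There is an absolute constant $c>0$ with the following property. Let $n\ge1/c$, $-1/(n-1)<\rho<1$ and $\varepsilon>0$. For each of (a) and (b) there are at least $2^{cn}$ pairwise inequivalent nonsingular centered Gaussian vectors in $\R^n$, with covariance matrices entrywise within $\varepsilon$ of $E_\rho$, such that:
\begin{enumerate}
\item[(a)] they have unit variances, and share the joint law of the $\lceil cn\rceil$ smallest coordinates and the law of every $X_{(i)}$;
\item[(b)] they share the joint law of the $\lceil cn\rceil$ smallest and $\lceil cn\rceil$ largest coordinates, and the law of every pair $(X_{(i)},X_{(j)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Gallager's theorem on low-density parity-check codes \cite[Chapter 2]{G}. There is $\delta>0$ such that, for every large multiple $r$ of $6$, some $(r/2)\times r$ matrix $H$ over $\F$ with three ones in each column has $\Delta\ge\delta r$. Clearly $|\ker H|\ge2^{r/2}$.

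Take the largest such $r$ with $(1+3R_0+4R_0!)\,r\le n$, so that \eqref{eq:dim} holds. For a small enough absolute constant $c$ and $n\ge1/c$, we have $r/2\ge cn$, $2\lceil cn\rceil-2<\delta r$ and $2\lceil cn\rceil\le n$. Apply Lemmas \ref{lem:classes}, \ref{lem:det} and \ref{lem:order} to the corresponding family in Lemma \ref{lem:geo}.
\end{proof}

\section{How many coordinates can be discarded?}\label{sec:upper}

In this section the means are arbitrary.

\begin{theorem}\label{th:upper}
Let $1\le k<n$ satisfy
\begin{equation}\label{eq:cond}
\frac{nk}{2(n-k)}>\log_2(2\cdot n!).
\end{equation}
If the $k$ smallest coordinates of two nonsingular Gaussian vectors in $\R^n$ have the same joint law, then the vectors are equivalent.
\end{theorem}

If $1\le n-k\le n/(1+2\log_2n)$ and $n\ge3$, the left side of \eqref{eq:cond} is at least $\log_2(n^n)>\log_2(2\cdot n!)$. Together with $k(n)\le n$, this gives the upper bound in \eqref{eq:main}.

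Suppose that $X$ and $X'$ are inequivalent and that their $k$ smallest coordinates have the same joint law. Summing over the permutation matrices $P$, write
\[
\nu=\sum_P\big(\operatorname{Law}(PX)-\operatorname{Law}(PX')\big)=\sum_{\alpha\in\mathcal S}c_\alpha\,\alpha .
\]
Here $\mathcal S$ is the set of all permuted laws of $X$ and $X'$. We have $|\mathcal S|\le2\cdot n!$, every $c_\alpha$ is nonzero, and $\nu$ is invariant under permutations. We shall show that $|\mathcal S|\ge2^{nk/(2(n-k))}$, which contradicts \eqref{eq:cond}.

\subsection{Triangular changes of coordinates}

Let $\mathcal B$ be the group of invertible lower triangular $n\times n$ matrices $B$ with $B\one=\one$. Let $V\sim\mathcal N(\mu,\Sigma)$, and let $A$ be the lower triangular matrix with positive diagonal such that $A\Sigma A^t=\mathrm{Id}$. Call the law of $V$ \emph{regular} if $A\one$ has no zero entry. Equivalently, for no $i$ do the coefficients of the regression of $V_i$ on $V_1,\dots,V_{i-1}$ add up to $1$.

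The entry $(A\one)_i$ is a positive multiple of the last entry of $\Sigma_i^{-1}\one$, where $\Sigma_i$ is the leading $i\times i$ block of $\Sigma$. The vector $\Sigma_i^{-1}\one$ is never zero. By ordering the coordinates from the last to the first, we can therefore make any nonsingular Gaussian law regular. In particular, $\mathcal S$ contains a regular law.

\begin{lemma}\label{lem:partner}
Let $V$ have a regular law $\alpha\in\mathcal S$, and let $J\subseteq\{1,\dots,n\}$ have $\ell=n-k+1$ elements. There is $S\in\mathcal B$, $S\ne\mathrm{Id}$, such that $S-\mathrm{Id}$ is supported on $J\times J$ and $\operatorname{Law}(SV)\in\mathcal S$.
\end{lemma}

\begin{proof}
Write $J=\{j_1<\dots<j_\ell\}$, and let $I$ be its complement. When $V$ has law $\beta\in\mathcal S$, let $p_\beta$ be the density of $V_I$, with $p_\beta=1$ if $I$ is empty. We first claim that
\begin{equation}\label{eq:zero}
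\sum_{\beta\in\mathcal S}c_\beta\,p_\beta(x)\,\Pr\nolimits_\beta(V_J>t\one\mid V_I=x)=0\qquad\text{for all }(x,t)\in\R^{k-1}\times\R .
\end{equation}
Suppose that all entries of $x$ are less than $t$. Then the terms coming from $X$ add up to $\ell!$ times the density of $(X_{(1)},\dots,X_{(k-1)})$ on the event $X_{(k)}>t$, evaluated at the increasing rearrangement of $x$. The terms coming from $X'$ give the same quantity with the opposite sign. So \eqref{eq:zero} holds on an open set, and then everywhere by analyticity.

For $K\subseteq J$ and $a\in J\setminus K$, define
\[
G_K^\beta=\Pr\nolimits_\beta\big(V_{J\setminus K}>t\one\mid V_I=x,\ V_K=t\one\big),\qquad
h^\beta_{K,a}=\frac{t-\E_\beta(V_a\mid V_I=x,\ V_K=t\one)}{\operatorname{Var}_\beta(V_a\mid V_I,V_K)^{1/2}} .
\]
Each $h^\beta_{K,a}$ is an affine function of $(x,t)$. Abbreviate $h_p^\beta=h^\beta_{\{j_1,\dots,j_{p-1}\},\,j_p}$.

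No $h_p^\alpha$ is constant. Otherwise the regression of $V_{j_p}$ on $V_I,V_{j_1},\dots,V_{j_{p-1}}$ would not involve $V_I$, and its coefficients would add up to $1$. It would then also be the regression of $V_{j_p}$ on $V_1,\dots,V_{j_p-1}$, contrary to regularity.

Restrict all functions to a line $s\mapsto(x(s),t(s))$. Choose the line so that every nonconstant polynomial among the finitely many $h_p^\alpha$, $h_p^\alpha\pm h_p^\beta$ and $\log p_\alpha-\log p_\beta$ remains nonconstant on it. Differentiating a Gaussian orthant probability with respect to its thresholds gives
\[
(G_K^\beta)'=-\sum_{a\in J\setminus K}(\Phi\circ h^\beta_{K,a})'\,G^\beta_{K\cup\{a\}},\qquad G_J^\beta=1 .
\]
Integrate these equations repeatedly. We find that $G^\beta_\emptyset$ equals $(-1)^\ell$ times a sum of iterated integrals of length $\ell$, one for each ordering of $J$, plus a linear combination of shorter ones. Substitute this in \eqref{eq:zero}. Since $\nu$ is invariant under the permutations of $J$, all the orderings contribute equally. By Lemma \ref{lem:indep} the terms of length $\ell$ vanish on their own, so
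\[
\sum_{\beta\in\mathcal S}c_\beta\,p_\beta\,\mathcal I_{h_1^\beta\cdots h_\ell^\beta}=0 .
\]
The term with $\beta=\alpha$ is a nonzero multiple of one of the functions in Lemma \ref{lem:indep}. Hence there is $\beta\ne\alpha$ such that, on the line, $p_\beta$ is proportional to $p_\alpha$ and $h_p^\beta=\pm h_p^\alpha$ for every $p$. By the choice of the line these relations hold for all $(x,t)$. In particular $p_\beta=p_\alpha$.

Under $\alpha$, the standardized residuals of the successive regressions form a vector
\[
A^\alpha V_J+L^\alpha V_I+b^\alpha,
\]
which is standard Gaussian and independent of $V_I$. Here $A^\alpha$ is invertible and lower triangular, and $(h_p^\alpha)_p=tA^\alpha\one+L^\alpha x+b^\alpha$. The same holds for $\beta$. So there is a diagonal matrix $D$ of signs with
\[
A^\beta\one=DA^\alpha\one,\qquad L^\beta=DL^\alpha,\qquad b^\beta=Db^\alpha .
\]
Let $S$ act as the identity on the coordinates in $I$, and as $(A^\beta)^{-1}DA^\alpha$ on those in $J$. Then $S\in\mathcal B$. If $V$ has law $\alpha$, the vector $A^\beta(SV)_J+L^\beta V_I+b^\beta$ is $D$ times the residual vector of $V$. It is therefore standard Gaussian and independent of $V_I$, so $SV$ has law $\beta$. Since $\beta\neq\alpha$, we have $S\ne\mathrm{Id}$.
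\end{proof}

\subsection{Counting the laws}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Fix $V$ with a regular law in $\mathcal S$, let $A$ be its matrix as above, and put
\[
\mathcal F=\{B\in\mathcal B:\operatorname{Law}(BV)\in\mathcal S\}.
\]
The corresponding matrix of $BV$ is $DAB^{-1}$ for some diagonal matrix $D$ of signs. Since $DAB^{-1}\one=DA\one$, the law of $BV$ is regular. If $BV$ and $B'V$ have the same law, then $AB^{-1}=DAB'^{-1}$ for some such $D$. Applying both sides to $\one$ gives $D=\mathrm{Id}$, and so $B=B'$. Thus $1\le|\mathcal F|\le|\mathcal S|$.

The numbers $\theta_{ij}(B)=B_{ij}/B_{ii}$, $j<i$, determine $B\in\mathcal B$. List them by increasing $i$ and, for fixed $i$, by decreasing $j$. For $B\in\mathcal F$, let $\Gamma_B$ be the graph on $\{1,\dots,n\}$ in which $\{i,j\}$ is an edge if $\theta_{ij}$ is the first entry of the list at which some $B'\in\mathcal F$ differs from $B$.

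We claim that every set $J$ of size $n-k+1$ contains an edge of $\Gamma_B$. Apply Lemma \ref{lem:partner} to $BV$, and put $B'=SB\in\mathcal F$. Let $i$ be the first row in which $S$ differs from the identity. This row has sum $1$, so there is a largest $j<i$ with $S_{ij}\ne0$. Both $i$ and $j$ belong to $J$. The matrices $B$ and $B'$ agree above row $i$, and
\[
\theta_{ip}(B')=\theta_{ip}(B)\quad(j<p<i),\qquad
\theta_{ij}(B')=\theta_{ij}(B)+\frac{S_{ij}B_{jj}}{S_{ii}B_{ii}}\ne\theta_{ij}(B).
\]
This proves the claim.

By Tur\'an's theorem, a graph with $n$ vertices and $e$ edges has an independent set of size at least $n^2/(n+2e)$. The independent sets of $\Gamma_B$ have size at most $n-k$. So every $\Gamma_B$ has at least $nk/(2(n-k))$ edges.

Now start with $\mathcal F$ and go through the list. At each step, keep only the matrices that take a least frequent value of $\theta_{ij}$ among those still present. One matrix $B$ survives. At each edge of $\Gamma_B$ at least two values were present, so at least half of the remaining matrices were discarded. Hence
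\[
2\cdot n!\ge|\mathcal F|\ge2^{nk/(2(n-k))},
\]
contrary to \eqref{eq:cond}.
\end{proof}

\section{Linear relations among triangles}\label{sec:tri}

\subsection{Inscribed triangles}

\begin{proof}[Proof of Lemma \ref{lem:geo}(a)]
Let $T$ be inscribed in the circle of radius $\lambda$ about $0$, with $0$ in its interior, and let $\vartheta_1,\vartheta_2,\vartheta_3$ be its three arcs. Let $f$ have a single jump, at $t$. Apart from its value at $t$, we can write $f=u+u'\chi$, where $\chi=\one_{(t,\infty)}$ if $t\ge0$ and $\chi=\one_{(-\infty,t)}$ if $t<0$.

A positive combination of the three variables $\langle v,U\rangle$, $v\in T$, is zero. Therefore $\prod_{v\in T}\chi(\langle v,U\rangle)=0$. Each variable has law $\mathcal N(0,\lambda^2)$, and the law of a pair depends only on the arc between the two vertices. Expanding the product gives
\[
\E\prod_{v\in T}f(\langle v,U\rangle)=\kappa+\psi(\vartheta_1)+\psi(\vartheta_2)+\psi(\vartheta_3),
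\]
where $\kappa$ and $\psi$ do not depend on $T$.

For small $\eta>0$, take five triangles near $T_0$ with arcs $\vartheta_i=2\pi/3+\eta\,m_i$ and coefficients as follows:
\[
\begin{array}{c|ccccc}
(m_1,m_2,m_3)&(1,1,-2)&(-1,-1,2)&(0,0,0)&(1,-1,0)&(2,-2,0)\\\hline
c_a&1&1&1&-2&-1
\end{array}
\]
The coefficients add up to zero, and so does the weighted number of occurrences of each arc. This proves \eqref{eq:dep}. The five multisets of arcs are different, so the Gram matrices are inequivalent.
\end{proof}

\subsection{Six flags}

Let $T=(v_1,v_2,v_3)$ be a nondegenerate triangle. For $\{i,j,l\}=\{1,2,3\}$, define the \emph{flag}
\[
p_{ij}(T)=\big(v_l,\ v_i,\ \text{the ray from $v_i$ through $v_j$}\big).
\]
These six flags play the role of the six basic subtriangles in \cite{RMS}.

\begin{lemma}\label{lem:flags}
Let $T_1,\dots,T_R$ be nondegenerate triangles with nonzero vertices. Suppose that
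\begin{equation}\label{eq:flags}
\sum_{a:\ p_{ij}(T_a)=p}c_a=0\qquad\text{for all }i\ne j\text{ and every flag }p.
\end{equation}
Then \eqref{eq:dep} holds for every step function with at most two jumps.
\end{lemma}

\begin{proof}
Put $W_i=\langle v_i,U\rangle$. Apart from its values at the jumps, $f$ is a linear combination of $1$, $\one_{(s,\infty)}$ and $\one_{(t,\infty)}$. Expand $f(W_1)f(W_2)f(W_3)$ accordingly. It suffices to write each term as a sum of functions of $U$ and a single flag.

A term in which $W_j$ carries the factor $1$ depends only on $U$ and $p_{ij}(T)$, for either $i\ne j$. In any other term, two variables $W_i,W_j$ carry the same indicator, say $\one_{(t,\infty)}$. Almost surely,
\[
\one[W_i>t]\,\one[W_j>t]=\one[W_i>t]\,\one[\langle v_j-v_i,U\rangle>0]+\one[W_j>t]\,\one[\langle v_i-v_j,U\rangle>0].
\]
After multiplication by the factor containing $W_l$, the first summand depends on $T$ only through $p_{ij}(T)$, and the second only through $p_{ji}(T)$.
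\end{proof}

\subsection{More triangles than flags}

We solve \eqref{eq:flags} by finding more unknowns than equations. The use of a F{\o}lner set for this purpose is borrowed from Tamari's proof of the Ore condition for amenable group rings \cite{T}.

\medskip
\begin{proof}[Proof of Lemma \ref{lem:geo}(b)]
Let $\mathcal A$ be the group of affine maps
\[
(x,y)\mapsto(a_1x+a_2y+a_3,\ a_4y+a_5),\qquad a_1,a_4>0 .
\]
It is solvable of derived length at most $3$, and it acts on triangles and flags. For a triangle $T$ near $T_0$ whose vertices have second coordinates $y_1,y_2,y_3$, put $\tau(T)=(y_3-y_1)/(y_2-y_1)$. The ratio $\tau$ is invariant under $\mathcal A$. If $T$ is near $T_0$ and $\tau(T)=\tau(T_0)$, then the affine map carrying $T_0$ to $T$ lies in $\mathcal A$.

Let $T$ be any triangle near $T_0$, and let $i\ne j$. No side of $T$ is horizontal. So we can slide $v_j$ a short distance along the ray from $v_i$ until $\tau$ equals $\tau(T_0)$. This does not change $p_{ij}$. Consequently
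\begin{equation}\label{eq:orbit}
p_{ij}(T)=e\cdot p_{ij}(T_0)\qquad\text{for some }e\in\mathcal A,
\end{equation}
and $e$ tends to the identity as $T\to T_0$. Choose seven triangles $T^1,\dots,T^7$ near $T_0$ with distinct values of $\tau$. Let $e_1,\dots,e_{42}$ be the elements that \eqref{eq:orbit} assigns to their flags.

The free solvable group of derived length $3$ on generators $s_1,\dots,s_{42}$ is amenable. By F{\o}lner's criterion \cite{F}, it carries a finitely supported function $u\ge0$ such that
\[
\sum_{q=1}^{42}\sum_x|u(xs_q^{-1})-u(x)|<\frac16\sum_xu(x).
\]
We fix $u$ once and for all. Its push-forward under the homomorphism $s_q\mapsto e_q$ satisfies the same inequality in $\mathcal A$. Integrating over the levels, we find a nonempty superlevel set $\Omega\subset\mathcal A$ of the push-forward with $\sum_q|\Omega e_q\,\triangle\,\Omega|<|\Omega|/6$. In particular,
\[
\Big|\bigcup_q\Omega e_q\Big|<\frac76\,|\Omega| .
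\]

Consider the triangles $\phi T^b$, for $\phi\in\Omega$ and $b\le7$. They are distinct, because $\tau$ determines $b$, and an affine map is determined by the image of a triangle. So there are $R=7|\Omega|$ of them, and $7\le R\le R_0:=7\,|\operatorname{supp}u|$. By \eqref{eq:orbit}, each of the six maps $p_{ij}$ takes fewer than $\frac76|\Omega|$ values on them. Hence \eqref{eq:flags} has fewer than $R$ equations, and it has a nonzero solution.

The elements of $\Omega$ are words of bounded length in the $e_q^{\pm1}$. Thus all $R$ triangles lie in the prescribed neighbourhood of $T_0$ if $T^1,\dots,T^7$ are close enough to $T_0$. We may also assume that they are so close to $T_0$ that distinct triangles have distinct vertex sets.

Finally, translate all the triangles by one small generic vector. This preserves \eqref{eq:flags} and puts distinct vertices at distinct distances from the origin. The diagonals of the Gram matrices are then different as multisets, so these matrices are inequivalent. By Lemma \ref{lem:flags} the family is $2$-dependent.
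\end{proof}

\end{document}
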